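# HARDNESS THRESHOLDS FOR DESIGNING PROBABILISTICALLY DIFFERENTIALLY PRIVATE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite domain, an optimal algorithm with approximate differential privacy (ADP) can be found by linear programming. It can then be given probabilistic differential privacy (PrDP), at a penalty on the parameters $\varepsilon$ and $\delta$. We ask whether a polynomial-time designer can pay less when a PrDP solution with no penalty is promised to exist.

Suppose that the adjacency relation is part of the input, the format of the output is free, and one linear utility is prescribed. We show that the factor $1/(1-e^{-\varepsilon})$ on $\delta$ suffices with $\varepsilon$ unchanged, and that every smaller factor is Unique-Games-hard for all sufficiently small $\delta$. If instead the range is prescribed and several linear requirements are allowed, then reaching $(\hat\varepsilon,\hat\delta)$ with $\hat\delta<1/2$ takes polynomial time when $\hat\delta(1-e^{\varepsilon-\hat\varepsilon})\ge\delta$, and is NP-hard otherwise.

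## 1. Introduction

The parameter $\delta$ in differential privacy is often described as a probability of failure. This description is accurate for *probabilistic differential privacy* (PrDP), but not for the more common *approximate differential privacy* (ADP) [12]. One can pass from ADP to PrDP at a price [9]. Zhao et al. [20] showed that $(\varepsilon,\delta)$-ADP implies $(\hat\varepsilon,\hat\delta)$-PrDP whenever $\hat\delta(1-e^{\varepsilon-\hat\varepsilon})\ge\delta$. Guingona, Kolesnikov, Nierwinski, and Schweitzer [6] asked how much of this penalty is necessary, and gave counterexamples in the range $\hat\varepsilon<\varepsilon+\ln(1+\delta/\hat\delta)$.

A counterexample of this kind shows that one particular algorithm needs the penalty. It leaves open whether we could have chosen a better algorithm for the same task. Choosing an optimal ADP algorithm is a linear program, an approach developed in [5] and [18], among others. We study the corresponding problem for PrDP. We are promised that a task has an $(\varepsilon,\delta)$-PrDP solution, so that no penalty is needed in principle. For which $(\hat\varepsilon,\hat\delta)$ can an $(\hat\varepsilon,\hat\delta)$-PrDP solution be found in polynomial time?

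Since PrDP is not preserved by post-processing [12], it matters whether the designer may choose the format of the output. We treat both cases, for explicitly given finite domains with an arbitrary adjacency relation.

1. Suppose that the format is free and one linear utility is prescribed. For $\hat\varepsilon=\varepsilon$, the factor $1/(1-e^{-\varepsilon})$ on $\delta$ can be achieved, and any smaller factor is Unique-Games-hard for small $\delta$. For general $\hat\varepsilon\ge\varepsilon$, the same hardness holds for factors up to $\varepsilon/(6\hat\varepsilon^2)$.

2. Suppose that the range is prescribed, several linear requirements are allowed, and $\hat\delta<1/2$. Then the problem is easy when the condition of [20] holds and NP-hard when it fails, even for two datasets.

The main result is the lower bound in (1). A recent preprint [16] gives a proof of Khot's Unique Games Conjecture [10], which turns this lower bound into NP-hardness. We use [16] for nothing else.

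To our knowledge, no hardness result for the design of PrDP algorithms was known. The closest positive result is due to Kairouz, Oh, and Viswanath [8]: on two datasets, every $(\varepsilon,\delta)$-ADP algorithm is a post-processing of one fixed $(\varepsilon,\delta)$-PrDP algorithm. Thus there is no penalty in (1) for two datasets. Computing and verifying privacy parameters are known to be hard for succinctly described algorithms [4, 15], whereas here the algorithms are tables, whose privacy is easy to check. Linear programs with chance constraints are NP-hard in general [11], but this gives no threshold for privacy parameters.

## 2. Background

Let $A$ be a finite set of datasets with a symmetric adjacency relation. Every such relation comes from an integer-valued metric, as in [6]. For a randomized algorithm $\mathcal M$ with domain $A$ and a countable range, we write $P_a(b)=\mathbb P(\mathcal M(a)=b)$. We put $\lambda=e^\varepsilon$, $\hat\lambda=e^{\hat\varepsilon}$, and $x_+=\max\{x,0\}$.

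**Definition 2.1.** The algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-ADP* if, for all adjacent $a,a'$,
$$\sum_b\big(P_a(b)-\lambda P_{a'}(b)\big)_+\le\delta.$$
It is *$(\varepsilon,\delta)$-PrDP* if, for all adjacent $a,a'$,
$$P_a\{b: P_a(b)>\lambda P_{a'}(b)\}\le\delta.$$

The first condition is equivalent to $P_a(S)\le\lambda P_{a'}(S)+\delta$ for all $S$. It follows from the second and is preserved by post-processing. In the other direction, $P_a(b)>\hat\lambda P_{a'}(b)$ implies $P_a(b)-\lambda P_{a'}(b)\ge(1-\lambda/\hat\lambda)P_a(b)$. Summing over such $b$ gives the known conversion.

**Lemma 2.2** ([20, Lemma 12], [6, Lemma 2.3]). *If $\hat\delta(1-e^{\varepsilon-\hat\varepsilon})\ge\delta>0$, then every $(\varepsilon,\delta)$-ADP algorithm is $(\hat\varepsilon,\hat\delta)$-PrDP.*

Let $B$ be a finite set of answers. A *utility* is a function $u:A\times B\to\mathbb Q$. For an algorithm with range $B$, we set $u(\mathcal M)=\sum_{a,b}u(a,b)P_a(b)$. Expected payoff under a prior on $A$ is the standard example.

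An *annotated algorithm* has range $B\times\mathbb N$. Its privacy is evaluated on the whole output, and its utility on the first coordinate. Equivalently, the algorithm has any countable range, and the user derives an answer from the output. We write $\mathrm{OPT}(\varepsilon,\delta)$ for the supremum of $u(\mathcal M)$ over annotated $(\varepsilon,\delta)$-PrDP algorithms.

**Definition 2.3.** Fix $0<\varepsilon\le\hat\varepsilon$ and $0<\delta\le\hat\delta$, with $\lambda,\hat\lambda,\delta,\hat\delta$ rational. In each of the following problems, the input lists $A$, its adjacency relation, and $B$. The goal is to distinguish inputs that have an $(\varepsilon,\delta)$-PrDP solution from inputs that have no $(\hat\varepsilon,\hat\delta)$-PrDP solution.

- In $\mathrm{Free}(\varepsilon,\delta;\hat\varepsilon,\hat\delta)$, the input also contains a utility $u$ and a rational number $c$. A solution is an annotated algorithm with $u(\mathcal M)\ge c$.
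- In $\mathrm{Fixed}(\varepsilon,\delta;\hat\varepsilon,\hat\delta)$, the input also contains a list of such pairs $(u_j,c_j)$. A solution is an algorithm with range $B$ and $u_j(\mathcal M)\ge c_j$ for all $j$.

We keep the assumptions $0<\varepsilon\le\hat\varepsilon$ and $\lambda,\hat\lambda\in\mathbb Q$ throughout. Our polynomial-time procedures construct a solution. Since a table can be checked, our hardness results also apply to constructing one.

A *game* is a bipartite multigraph with sides $Z$ and $Y$, with a map $\pi_e:[R]\to[R]$ on each edge $e=(z,y)$. A labeling $\ell:Z\cup Y\to[R]$ satisfies $e$ if $\pi_e(\ell(y))=\ell(z)$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

**Fact 2.4** ([1, 17]). *For every $s>0$ there is $R$ such that it is NP-hard to distinguish biregular games of value $1$ from those of value at most $s$.*

A game is *unique* if every $\pi_e$ is a bijection. A problem is *UG-hard* if, for some $\zeta,s>0$ and every $R$, distinguishing unique games of value at least $1-\zeta$ from those of value at most $s$ reduces to it in polynomial time. The theorem of [16] states that this distinction is NP-hard for all $\zeta,s\in(0,1/2)$ and a suitable $R$.

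We also need a consequence of Mossel's invariance principle. Give a finite set $\Omega$ the uniform measure. For $f:\Omega^R\to[0,1]$, let $T_\theta f$ be the average of $f$ after each coordinate is resampled independently with probability $\theta$. Put
$$\mathrm{Inf}^\theta_r(f)=\mathbb E\big[\mathrm{Var}_{x_r}T_\theta f\big].$$
This quantity lies in $[0,1]$, is convex in $f$, and satisfies the standard bound $\sum_r\mathrm{Inf}_r^\theta(f)\le1/\theta$.

**Fact 2.5** ([14]). *Let $\nu$ be a distribution on $\Omega\times\Omega$ with uniform marginals whose support is a connected bipartite graph. For every $\mu\in(0,1)$ there are $\theta,\tau,\gamma_0>0$, independent of $R$, with the following property. If $f:\Omega^R\to[0,1]$ has $\mathbb Ef\ge\mu$ and $\max_r\mathrm{Inf}_r^\theta(f)\le\tau$, then*
$$\mathbb E_{(x,x')\sim\nu^R}\,f(x)f(x')\ge\gamma_0.$$

This is [14, Theorem 1.14] applied to $T_\theta f$. Connectedness makes the maximal correlation $\rho$ of $\nu$ smaller than $1$, so the Gaussian lower bound in that theorem is positive. By the Efron–Stein decomposition, replacing $f$ with $T_\theta f$ changes the expectation by at most $\sup_d\rho^d(1-(1-\theta)^{2d})$, which tends to $0$ with $\theta$.

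## 3. Results

This section states the results and explains the ideas behind them. Complete proofs are in Section 4.

The upper bound for a free format comes from rounding probabilities to a randomly shifted geometric grid. This is a standard device, and the resulting algorithms resemble the staircase mechanisms of [7].

**Lemma 3.1.** *From the rational table of an $(\varepsilon,\delta)$-ADP algorithm, one can compute in polynomial time an annotated $\big(\varepsilon,\delta/(1-e^{-\varepsilon})\big)$-PrDP algorithm that has the same distribution of answers on every dataset.*

Rounding loses the most on outputs with likelihood ratio exactly $\lambda^2$, and loses almost nothing on outputs with a very large ratio. We will show that it is hard to tell whether very large ratios can be put to use.

The tool is a problem about directed graphs. For $k\ge1$, put $N=k(k+2)$. Let $\Omega_k$ be the set of maps $\omega:[N]\to\{0,\dots,k\}$ that take the value $k$ exactly $k$ times and every other value exactly $k+1$ times. Write $\omega\to\omega'$ if $\omega'$ arises as follows: for each $j<k$, one position with value $j$ keeps its value, and all the remaining positions increase by $1$ modulo $k+1$. This operation preserves $\Omega_k$.

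**Lemma 3.2.** *For all positive integers $k,L$ and every $\sigma\in(0,1)$, there is $\gamma>0$ such that it is UG-hard to distinguish the following cases for a directed multigraph $G=(V,E)$.*

*(Y) There are $\omega_v\in\Omega_k$ and integers $c_v\ge0$, for $v\in V$, such that $c_v\ge L$ for at least $(1-\sigma)|V|$ vertices. Moreover, every arc $(v,v')$ satisfies $|c_v-c_{v'}|\le2$, and either $\omega_v\to\omega_{v'}$ or $c_v=c_{v'}=0$.*

*(N) Every set of at least $\sigma|V|$ vertices contains both ends of at least $\gamma|E|$ arcs.*

The proof follows the long-code method of Dinur, Mossel, and Regev [3]. Cyclic labelings of directed graphs were used in a similar way by Svensson [19]. Two additional features are needed because privacy must hold for every adjacent pair. The definition of $\Omega_k$ gives all vertices the same number of positions with value $k$, so that no pair will exceed its allowance $\delta$. The numbers $c_v$ let us switch the construction off gradually near violated constraints.

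**Theorem 3.3.** *Let $m$ be an even integer with $m\varepsilon>\hat\varepsilon$, and put*
$$\alpha=\frac{\lambda^m-\hat\lambda}{\lambda^m-\lambda},\qquad\beta=1-\hat\lambda^{1-m}.$$
*For every $\eta>0$ there is $\delta_0>0$ such that it is UG-hard, given a domain with its adjacency relation and a utility, to distinguish the following cases.*

*(Y) $\mathrm{OPT}(\varepsilon,\delta)\ge(\alpha-\eta)\delta$ for all $\delta\in(0,\delta_0]$.*

*(N) $\mathrm{OPT}(\hat\varepsilon,\hat\delta)\le(\beta+\eta)\hat\delta$ for all $\hat\delta>0$.*

*The instances produced by the reduction have $\mathrm{OPT}(\varepsilon,0)=0$.*

Each vertex $v$ of $G$ becomes a pair $v^+,v^-$, and the utility rewards telling the two apart. Each arc $(v,v')$ becomes a path of length $m$ from $v'^+$ to $v^-$. A product construction forces many answers to share the allowance on these paths, so a typical answer is almost purely private along them. The vertices at which the likelihood ratio exceeds $\hat\lambda^m$ then give nearly independent sets in $G$, which are small in case (N). In case (Y), the log-probabilities climb slowly around a cycle of length $k+1$ and fall in one large step.

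The instances do not depend on $\delta$, so the theorem covers arbitrarily small values of $\delta$.

**Corollary 3.4.** *Let $K\ge1$ be rational.*

1. *If $K\ge1/(1-e^{-\varepsilon})$, then $\mathrm{Free}(\varepsilon,\delta;\varepsilon,K\delta)$ is solvable in polynomial time. Otherwise it is UG-hard for all sufficiently small $\delta$.*

2. *Call $u(\mathcal M)-\mathrm{OPT}(\varepsilon,0)$ the gain of $\mathcal M$. In polynomial time, one can find an annotated $(\varepsilon,\delta)$-PrDP algorithm with at least a fraction $1-e^{-\varepsilon}$ of the optimal gain. Any larger constant fraction is UG-hard to achieve for all sufficiently small $\delta$.*

3. *If $K\le\varepsilon/(6\hat\varepsilon^2)$, then $\mathrm{Free}(\varepsilon,\delta;\hat\varepsilon,K\delta)$ is UG-hard for all sufficiently small $\delta$.*

For $\hat\varepsilon=C\varepsilon$, with $C>1$ fixed and $\varepsilon\to0$, the third statement matches the order $1/\varepsilon$ of the penalty in Lemma 2.2. We do not determine the exact threshold for a free format when $\hat\varepsilon>\varepsilon$. Our reduction also constructs its own adjacency relation, so it does not settle special cases such as the local model.

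For a prescribed range, we obtain the threshold in both parameters.

**Theorem 3.5.** *Let $\hat\delta<1/2$. If $\hat\delta(1-e^{\varepsilon-\hat\varepsilon})\ge\delta$, then $\mathrm{Fixed}(\varepsilon,\delta;\hat\varepsilon,\hat\delta)$ is solvable in polynomial time. Otherwise it is NP-hard, even when $|A|=2$.*

In particular, if either parameter is left unchanged, the problem is hard for every penalty on the other one, subject to $\hat\delta<1/2$. These are computational counterparts of the two impossibility statements in the introduction of [6].

In the proof, the requirements fix the total excess of $P_a$ over $\lambda P_{a'}$ and confine its distribution to a polytope. It is hard to tell whether the excess can be concentrated on a few outputs or must be spread almost evenly. Polytopes of fractional strategies for games were used for hardness of nonlinear optimization in [2].

## 4. Proofs

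*Proof of Lemma 3.1.* For $s\in[1,\lambda)$ and $p>0$, define
$$F_s(p)=\frac{\max\{\lambda^j: j\in\mathbb Z,\ s\lambda^j\le p\}}{1-1/\lambda},$$
and put $F_s(0)=0$. Each $F_s$ is nondecreasing, and $F_s(\lambda p)=\lambda F_s(p)$. If $p=r\lambda^j$ with $r\in[1,\lambda)$, then
$$\int_1^\lambda F_s(p)\,ds=\frac{(r-1)\lambda^j+(\lambda-r)\lambda^{j-1}}{1-1/\lambda}=p.$$

Cut $[1,\lambda)$ at the numbers $r$ that arise from the nonzero entries of the table. On the interior of each resulting interval $J$, all the functions $s\mapsto F_s(P_a(b))$ are constant. On input $a$, the new algorithm outputs $(b,J)$ with probability $\int_JF_s(P_a(b))\,ds$. Its answers have the required distribution, and its table can be computed in polynomial time.

Fix adjacent $a,a'$ and an answer $b$, and put $p=P_a(b)$ and $q=P_{a'}(b)$. If $p\le\lambda q$, then $F_s(p)\le\lambda F_s(q)$ for all $s$. Otherwise, $F_s(p)-\lambda F_s(q)$ is nonnegative and has integral $p-\lambda q$. Wherever it is positive, we have $F_s(p)\ge\lambda^2F_s(q)$, and hence
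$$F_s(p)-\lambda F_s(q)\ge(1-1/\lambda)F_s(p).$$
So the outputs $(b,J)$ with ratio above $\lambda$ have total probability at most $(p-\lambda q)_+/(1-1/\lambda)$. Summing over $b$ completes the proof. □

*Proof of Lemma 3.2.* Write $\Omega=\Omega_k$, and let $\nu$ be uniform on the pairs $(\omega,\omega')$ with $\omega\to\omega'$. Permutations of $[N]$ preserve this relation and act transitively on $\Omega$, so $\nu$ has uniform marginals.

We check that the support is connected. Suppose that $\omega(t)\equiv j-1\pmod{k+1}$ and $\omega(t')=j$, where $0\le j<k$. Choose a successor $\omega'$ in which $t$ moves and $t'$ stays. Then $\omega'(t)=\omega'(t')$, so exchanging $t$ and $t'$ in $\omega$ gives another predecessor of $\omega'$. The pairs of values $(k,0),(0,1),\dots,(k-2,k-1)$ form a path through all the values. Exchanges along this path generate the exchange of any two positions, so they connect $\Omega$.

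Let $\theta,\tau,\gamma_0$ be given by Fact 2.5 for $\mu=\sigma/2$. Put $\gamma=\sigma\gamma_0/4$ and $s=\sigma\theta\tau^2/48$. We start from a unique game of value at least $1-\zeta$ or at most $s$, where $\zeta$ will be chosen below.

*Reducing the degree.* We use expanders in the usual way (compare [13]). There is $d=d(s)\ge2$ such that on any finite set one can construct, in polynomial time, a $d$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $s$. Place such an expander on the set of edges at each vertex of the game.

Each side of the new game is a copy of the old edge set. For every old edge $e=(z,y)$, every expander neighbor $e'$ of $e$ at $z$, and every expander neighbor $e''$ of $e$ at $y$, join $e'$ on the first side to $e''$ on the second, with constraint $\pi_e$. The new game is $\Delta$-regular, where $\Delta=d^2$. Copying the labels of the old endpoints shows that the value does not decrease.

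Conversely, fix a labeling $\ell$ of the new game. Let $p_e$ and $q_e$ be the distributions of $\ell(e')$ and $\pi_e(\ell(e''))$ for random expander neighbors. Define $\bar p_e$ and $\bar q_e$ in the same way, with $e'$ and $e''$ uniform among all edges at $z$ and at $y$. The eigenvalue bound, applied to the indicator of each label, gives $\mathbb E_e\|p_e-\bar p_e\|_2^2\le s^2$, and likewise for $q_e$. The satisfied fraction is therefore
$$\mathbb E_e\langle p_e,q_e\rangle\le\mathbb E_e\langle\bar p_e,\bar q_e\rangle+2s.$$
The expectation on the right is the average satisfied fraction of a random labeling of the old game.

We may thus assume that our game is $\Delta$-regular, with value at least $1-\zeta$ or at most $3s$. Since $\Delta$ does not depend on $\zeta$ or $R$, we can take $\zeta=\sigma\Delta^{-L-2}$.

*The graph.* Let $V=Y\times\Omega^R$. For $x\in\Omega^R$, define $x^e$ by $x^e_r=x_{\pi_e(r)}$. For each $z\in Z$, each ordered pair of edges $e=(z,y)$ and $e'=(z,y')$, and each pair $x,x'$ with $x_r\to x'_r$ for all $r$, include an arc from $(y,x^e)$ to $(y',(x')^{e'})$.

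*Case (Y).* Let $\ell$ satisfy at least a fraction $1-\zeta$ of the edges, and let $Z_0\subseteq Z$ consist of the vertices on violated edges. For $v=(y,x)$, put
$$\omega_v=x_{\ell(y)},\qquad c_v=\min\{L,\ \mathrm{dist}(y,Z_0)-1\},$$
where the distance is taken in the game graph. We have $|Z_0|\le\zeta\Delta|Y|$, and $c_v<L$ only if $\mathrm{dist}(y,Z_0)\le L$. This happens for at most a fraction $\zeta\Delta^{L+2}=\sigma$ of the vertices.

The ends $v,v'$ of an arc lie over neighbors of a common $z$, so $|c_v-c_{v'}|\le2$. If $z\in Z_0$, both numbers are $0$. Otherwise both edges are satisfied, and $\omega_v=x_{\ell(z)}\to x'_{\ell(z)}=\omega_{v'}$.

*Case (N).* Suppose that the value is at most $3s$, and let $I\subseteq V$ have density at least $\sigma$. Put
$$f_y(x)=\mathbf 1_I(y,x),\qquad g_z(x)=\mathbb E_{e=(z,y)}f_y(x^e).$$
The fraction of arcs inside $I$ is $\mathbb E_z\mathbb E_{\nu^R}\,g_z(x)g_z(x')$. By regularity, $\mathbb Eg_z\ge\sigma/2$ for at least a fraction $\sigma/2$ of the vertices $z$.

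Call $z$ influential if $\mathrm{Inf}_r^\theta(g_z)>\tau$ for some $r$, and label it with such an $r$. Label $y$ with a random element of $\{r:\mathrm{Inf}_r^\theta(f_y)\ge\tau/2\}$, a set of size at most $2/(\theta\tau)$. Assign any missing labels arbitrarily.

If $z$ is influential with label $r$, convexity shows that $\mathrm{Inf}^\theta_{\pi_e^{-1}(r)}(f_y)\ge\tau/2$ for at least a fraction $\tau/2$ of the edges $e=(z,y)$. Thus an expected fraction at least $\theta\tau^2/4$ of the edges at $z$ is satisfied. It follows that the fraction of influential vertices is at most $12s/(\theta\tau^2)=\sigma/4$. So Fact 2.5 applies to $g_z$ for at least a fraction $\sigma/4$ of the vertices $z$, and $I$ contains at least $\gamma|E|$ arcs. □

*Proof of Theorem 3.3.* Choose a rational $\kappa>0$ small enough and $k$ large enough that, with $\Lambda=\hat\lambda+\kappa$ and $L=(m-1)k+1$,
$$\alpha':=1-\Lambda\lambda^{-L}-\Big(1+\frac1k\Big)\frac{\Lambda-\lambda}{\lambda^m-\lambda}\ \ge\ \alpha-\frac\eta2.$$
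Put $C=\hat\lambda^m/\kappa$ and $N=k(k+2)$. Choose $\sigma\in(0,1)$ with
$$\sigma(1+\Lambda N)\le\eta/2\qquad\text{and}\qquad 2e^C\sigma\le\eta/2.$$
Let $\gamma$ be given by Lemma 3.2. Finally, choose an integer $n$ with
$$2e^C\cdot\frac{2m\hat\lambda^m}{n\gamma}\le\frac\eta2,$$
and put $\delta_0=(1-1/\lambda)/(nN)$.

*The instance.* Given $G=(V,E)$ as in Lemma 3.2, form an undirected graph $H$ as follows. It has vertices $v^+$ and $v^-$ for each $v\in V$. For each arc $e=(v,v')$, it has a path
$$v'^+=e_0,\ e_1,\ \dots,\ e_m=v^-$$
with new internal vertices. There are no other edges.

Let $A=V(H)^n$ and $B=\{0,1,\dots,n\}$. Write $[x,w]_i$ for the dataset that has $x$ in coordinate $i$ and the tuple $w$ in the other coordinates. There are two kinds of adjacent pairs:

(a) $a$ and $a'$, whenever $a_ia_i'$ is an edge of $H$ for every $i$;

(b) $[v^+,w]_i$ and $[v^-,w]_i$, for all $i$, $v$, and $w$.

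Let $(w,w')$ be a random pair of $(n-1)$-tuples whose coordinate pairs are independent uniform oriented edges of $H$. Independently, let $i\in[n]$ and $v\in V$ be uniform. Define the utility by
$$u(\mathcal M)=\mathbb E_{i,w,v}\Big[P_{[v^+,w]_i}(i)-\Lambda P_{[v^-,w]_i}(i)\Big],\tag{1}$$
where $P_a(i)=\sum_tP_a(i,t)$ is the probability of the answer $i$.

Since $n$ is constant, the construction takes polynomial time. An $(\varepsilon,0)$-PrDP algorithm makes each bracket in (1) nonpositive, and the constant answer $0$ has utility $0$. Hence $\mathrm{OPT}(\varepsilon,0)=0$.

*Case (Y).* For $t\in[N]$ and $v\in V$, let $j=\omega_v(t)$ and define
$$h_t(v^+)=\min\{c_v,(m-1)j+1\},\qquad h_t(v^-)=\begin{cases}\min\{c_v,(m-1)j\},&j<k,\\0,&j=k.\end{cases}$$

We claim that $|h_t(v'^+)-h_t(v^-)|\le m$ for every arc $(v,v')$. This is clear if $c_v=c_{v'}=0$. Otherwise $\omega_v\to\omega_{v'}$. Before the minima are taken, the difference is $m$ if $j<k$ and position $t$ moves, and is $1$ in the remaining cases. Taking the minima preserves the bound, since $|c_v-c_{v'}|\le2\le m$.

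Extend $h_t$ linearly along the paths. Then $0\le h_t\le L$, and $h_t$ changes by at most $1$ on each edge of $H$. For $\delta\le\delta_0$, define an annotated algorithm by
$$P_a(i,t)=\frac\delta k\,\lambda^{h_t(a_i)-L}\qquad(i\in[n],\ t\in[N]),$$
and give the remaining probability to a single output with answer $0$. That output has probability in $[1/\lambda,1]$ on every dataset, so its likelihood ratio never exceeds $\lambda$.

For a pair of kind (a), no output has ratio above $\lambda$. For a pair of kind (b), in either order, only the outputs $(i,t)$ with $\omega_v(t)=k$ can have ratio above $\lambda$. There are $k$ of these, each of probability at most $\delta/k$. Thus the algorithm is $(\varepsilon,\delta)$-PrDP.

If $c_v\ge L$, the bracket in (1) equals
$$\frac{\delta}{k\lambda^L}\Big(k(\lambda^L-\Lambda)-(k+1)(\Lambda-\lambda)\sum_{j=0}^{k-1}\lambda^{(m-1)j}\Big).$$
The sum is at most $\lambda^L/(\lambda^m-\lambda)$, so this expression is at least $\alpha'\delta$. For every other $v$, the bracket is at least $-\Lambda N\delta$. Since $\alpha'\le1$, we get
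$$u(\mathcal M)\ge\big(\alpha'-\sigma(1+\Lambda N)\big)\delta\ge(\alpha-\eta)\delta.$$

*Case (N).* Let $\mathcal M$ be any annotated $(\hat\varepsilon,\hat\delta)$-PrDP algorithm. We first show that a typical answer uses little of the allowance along the paths. Put
$$D_i(a,a')=\sum_t\big(P_a(i,t)-\hat\lambda P_{a'}(i,t)\big)_+.$$
For adjacent $a,a'$, we have $\sum_{i=1}^nD_i(a,a')\le\hat\delta$. Average this inequality over a pair whose $n$ coordinates are independent uniform oriented edges of $H$. In coordinate $i$, each oriented edge $(e_{r-1},e_r)$ has probability $1/(2m|E|)$. Therefore, for a uniform arc $e$,
$$\mathbb E_{i,e,w,w'}\sum_{r=1}^mD_i\big([e_{r-1},w]_i,[e_r,w']_i\big)\le\frac{2m\hat\delta}{n}.\tag{2}$$

The pairs $(w,w')$ and $(w',w)$ have the same distribution, so we may exchange $w$ and $w'$ in the terms with even $r$. As $m$ is even, the $m$ pairs of datasets in (2) then form a path from $[v'^+,w]_i$ to $[v^-,w]_i$, where $e=(v,v')$.

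For fixed $i$ and $w$, define
$$p_v(t)=\frac{P_{[v^+,w]_i}(i,t)}{\hat\delta},\qquad q_v(t)=\frac{\hat\lambda^mP_{[v^-,w]_i}(i,t)}{\hat\delta}.$$
Any real numbers $b_0,\dots,b_m$ satisfy
$$(b_0-\hat\lambda^mb_m)_+\le\hat\lambda^m\sum_{r=1}^m(b_{r-1}-\hat\lambda b_r)_+.$$
Applying this along the path and using (2), we obtain
$$\mathbb E_{i,w}\,\mathbb E_{(v,v')\in E}\sum_t\big(p_{v'}(t)-q_v(t)\big)_+\le\frac{2m\hat\lambda^m}{n}.\tag{3}$$

Next we extract a nearly independent set. Let $X_t$, for $t\in\mathbb N$, be independent exponential variables with mean $1$. Put
$$I=\{v\in V:\ X_t<p_v(t)\text{ for some }t,\ \text{ and }X_t\ge q_v(t)\text{ for all }t\}.$$
If both ends of an arc $(v,v')$ lie in $I$, then $q_v(t)\le X_t<p_{v'}(t)$ for some $t$. The density of $X_t$ is at most $1$, so (3) bounds the expected fraction of arcs inside $I$. By (N) of Lemma 3.2 and Markov's inequality,
$$\mathbb E_{i,w,v}\,\mathbb P(v\in I)\le\sigma+\frac{2m\hat\lambda^m}{n\gamma}.\tag{4}$$

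Set $\varphi_v=\sum_t(p_v(t)-q_v(t))_+$ and $\psi_v=\sum_tq_v(t)$. By independence,
$$\mathbb P(v\in I)=e^{-\sum_tq_v(t)}-e^{-\sum_t\max\{p_v(t),q_v(t)\}}=e^{-\psi_v}\big(1-e^{-\varphi_v}\big).\tag{5}$$

It remains to compare the utility with this probability. Let $T=\{t:p_v(t)>\hat\lambda^{1-m}q_v(t)\}$. These are the annotations for which $(i,t)$ has ratio above $\hat\lambda$ on the pair of kind (b). So PrDP gives $\sum_{t\in T}p_v(t)\le1$, and in particular $\varphi_v\le1$. Note that
$$p_v(t)-\hat\lambda^{1-m}q_v(t)=\beta p_v(t)+\hat\lambda^{1-m}\big(p_v(t)-q_v(t)\big).$$
Summing this identity over $T$ and discarding the nonpositive terms outside $T$, we find that the bracket in (1), divided by $\hat\delta$, is
$$\sum_t\big(p_v(t)-\hat\lambda^{1-m}q_v(t)\big)-\frac{\psi_v}{C}\ \le\ \beta+\varphi_v-\frac{\psi_v}C.$$

If $\psi_v\ge C$, then $\varphi_v-\psi_v/C\le0$. If $\psi_v<C$, then (5) gives
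$$\varphi_v\le2(1-e^{-\varphi_v})\le2e^C\,\mathbb P(v\in I).$$
In both cases, the bracket is at most $\hat\delta\big(\beta+2e^C\,\mathbb P(v\in I)\big)$. By (4) and the choice of $\sigma$ and $n$, we conclude that $u(\mathcal M)\le(\beta+\eta)\hat\delta$. □

*Proof of Corollary 3.4.* Let $U(\delta)$ be the largest utility of an $(\varepsilon,\delta)$-ADP algorithm with range $B$. With one auxiliary variable for each positive part in Definition 2.1, this is the value of a linear program of polynomial size. The function $U$ is concave, and $U(0)=\mathrm{OPT}(\varepsilon,0)$. Discarding annotations shows that $\mathrm{OPT}(\varepsilon,\delta)\le U(\delta)$.

For the first half of (1), solve the program and apply Lemma 3.1. For the first half of (2), do the same with $(1-1/\lambda)\delta$ in place of $\delta$. By concavity, the gain is at least $(1-1/\lambda)(U(\delta)-U(0))$.

If $K<\alpha/\beta$, choose $\eta$ with $K(\beta+\eta)<\alpha-\eta$. Theorem 3.3, with $c$ strictly between $K(\beta+\eta)\delta$ and $(\alpha-\eta)\delta$, shows that $\mathrm{Free}(\varepsilon,\delta;\hat\varepsilon,K\delta)$ is UG-hard for $\delta\le\delta_0$. For $\hat\varepsilon=\varepsilon$ and $m=2$, we have $\alpha=1$ and $\beta=1-1/\lambda$. This completes (1).

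On the same instances, the gain equals the utility. A procedure that achieves a fraction $r>\beta$ of the optimal gain distinguishes the two cases once $r(1-\eta)>\beta+\eta$. This completes (2).

For (3), put $\xi=\hat\varepsilon/\varepsilon$ and $m=2\lceil\xi\rceil$. Convexity of the exponential function gives $\alpha\ge(m-\xi)/(m-1)>1/2$. Also, $\beta\le(m-1)\hat\varepsilon\le3\xi\hat\varepsilon$. Hence $\alpha/\beta>\varepsilon/(6\hat\varepsilon^2)$. □

*Proof of Theorem 3.5.* If an $(\varepsilon,\delta)$-PrDP solution exists, linear programming finds an $(\varepsilon,\delta)$-ADP solution. Lemma 2.2 then proves the first assertion.

Now suppose that $\hat\delta(1-\lambda/\hat\lambda)<\delta$. Choose a rational $p\in(\hat\delta,1/2)$ with $p(1-\lambda/\hat\lambda)<\delta$, and then a rational $q\in(0,p/\hat\lambda)$ with $p-\lambda q<\delta$. Choose an integer $k\ge2$ and $\tau\in(0,1)$ such that
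$$p-\lambda q+\frac{\lambda q}k\le\delta,\qquad(1-\tau)p>\hat\lambda q,\qquad(1-\tau)^2p>\hat\delta.$$

Take a game from Fact 2.4 with $s=\tau^3/k$. Let $\mathcal X$ be the polytope of families $x=(x_y)_{y\in Y}$ of distributions on $[R]$ such that, for each $z$, the image of $x_y$ under $\pi_e$ is the same for all edges $e=(z,y)$. Put $S=Y\times[k]^R$. For $x\in\mathcal X$, define
$$d_x(y,w)=k\sum_{r=1}^Rx_y(r)\,\mathbf 1[w_r=1].$$
This function is nonnegative and has mean $1$ over $w$ for each $y$.

Let $A$ consist of two adjacent datasets $a,a'$, and let $B=S\cup\{b_1,b_2\}$. We require that, for some $x\in\mathcal X$, the table of the algorithm is as follows.

| | $b\in S$ | $b_1$ | $b_2$ |
|---|---|---|---|
| $P_a$ | $\big(\lambda q+(p-\lambda q)d_x(b)\big)/\lvert S\rvert$ | $1-p$ | $0$ |
| $P_{a'}$ | $q/\lvert S\rvert$ | $\min\{1-q,\lambda(1-p)\}$ | $\big(1-q-\lambda(1-p)\big)_+$ |

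The average of $d_x(y,\cdot)$ over $\{w:w_r=1\}$ is $1+(k-1)x_y(r)$, so $x$ is an explicit affine function of $P_a$. Substituting this function for $x$ turns our requirement into a polynomial-size list of linear inequalities in the table.

Suppose that the game has value $1$. Let each $x_y$ be the point mass at the label of $y$ in a satisfying labeling. Then $d_x$ equals $k$ on a fraction $1/k$ of $S$ and vanishes elsewhere. The inequality $P_a(b)>\lambda P_{a'}(b)$ holds only on the support of $d_x$, which has $P_a$-probability $p-\lambda q+\lambda q/k\le\delta$. The inequality $P_{a'}(b)>\lambda P_a(b)$ can hold only at $b_2$. Since $p+q<1$, we have
$$1-q-\lambda(1-p)\le p-\lambda q<\delta.$$
So this solution is $(\varepsilon,\delta)$-PrDP.

Suppose instead that the game has value at most $s$, and consider any $x\in\mathcal X$. Label each $y$ with a most likely element of $x_y$, and label each $z$ with a sample from the common image at $z$. An edge at $y$ is satisfied with probability at least $\max_rx_y(r)$. By regularity, $\mathbb E_y\max_rx_y(r)\le s$. The coordinates of a uniform $w$ are independent, so
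$$\mathbb E_{b\in S}\big(d_x(b)-1\big)^2=(k-1)\,\mathbb E_y\sum_rx_y(r)^2\le ks=\tau^3.$$

By Chebyshev's inequality, $d_x(b)\ge1-\tau$ on at least a fraction $1-\tau$ of $S$. Every such $b$ satisfies
$$P_a(b)\ge\frac{(1-\tau)p}{|S|}>\hat\lambda P_{a'}(b).$$
Together, these outputs have $P_a$-probability at least $(1-\tau)^2p>\hat\delta$. Thus no solution is $(\hat\varepsilon,\hat\delta)$-PrDP. □
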